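\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\out}{out}

\title{The bipartite unconstrained 0-1 quadratic programming problem: breaking the enumeration barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bipartite unconstrained 0-1 quadratic programming problem (BQP01) with an $m\times n$ cost matrix, $m\le n$, can be solved by trying all $2^m$ assignments to the smaller side. We show that this enumeration can be beaten by an exponential factor whenever $n=O(m)$. For every fixed $C\ge 2$, a randomized algorithm solves all instances with $n\le Cm$ exactly in time $O(2^{(1-\varepsilon)m})$ plus a polynomial in the input size, where $\varepsilon=\Omega(C^{-11})$. Nothing is assumed about the rank, signs, density or magnitudes of the data. In particular, the cut norm and the $\infty\to1$ norm of any rational $m\times m$ matrix can be computed in time $(2-\Omega(1))^m$ plus a polynomial. More generally, the algorithm maximizes any quadratic function of $m$ binary variables and $O(m)$ linear threshold functions of them. This covers 0-1 quadratic programs with linearly many constraints and the satisfiability of depth-two threshold circuits with linearly many gates.
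\end{abstract}

\section{Introduction}

Given a rational $m\times n$ matrix $Q=(q_{ij})$ with $m\le n$ and rational row vectors $c$ and $d$, the \emph{bipartite unconstrained 0-1 quadratic programming problem} (BQP01) asks to
\begin{align*}
&\text{Maximize } x^TQy+cx+dy\\
&\text{Subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n .
\end{align*}
It models the maximum weight biclique problem, maximum cut in bipartite graphs with signed weights, rank-one binary approximation and the cut norm~\cite{an,psk}. Its square case contains the unconstrained 0-1 quadratic programming problem (QP01) on $m$ variables, because a penalty can force $x=y$.

Punnen, Sripratak and Karapetyan~\cite{psk} studied which structure in $Q$ makes BQP01 easy. Their starting point is that a best $y$ can be read off from $x$, so that $2^m$ candidates suffice. They do better when $Q$ has small rank or when a few rows and columns contain all its negative entries. This leaves a basic question: does it take any structure to improve on $2^m$? We know of no earlier algorithm with running time $(2-\varepsilon)^m$ for square matrices, even when all entries are $\pm1$.

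The available methods fall short for different reasons. Williams~\cite{wil} solves QP01 on $\nu$ variables with small integer weights in time about $2^{\omega\nu/3}$, where $\omega$ is the exponent of matrix multiplication. See~\cite{ak,sto} for the difficulty caused by large weights. A square BQP01 has $2m$ variables, however, so a QP01 algorithm applied to it helps only if its base is below $\sqrt2$. Impagliazzo, Paturi and Schneider~\cite{ips} beat $2^m$ by an exponential factor for depth-two threshold circuits with $O(m)$ wires, which corresponds to a sparse matrix. With Lovett~\cite{ilps}, they did so for $O(m)$ dense linear constraints, but there the constraints must all hold and the objective is linear. The algorithms of Alman, Chan and Williams~\cite{acw} and Tamaki~\cite{tam} allow dense depth-two circuits, with a gain in the exponent that is sublinear in $m$. Finally, recent preprints report a refutation of the Exponential Time Hypothesis. The bound derived in~\cite{ring} for weighted maximum cut is subexponential in the number of edges, and a dense BQP01 has $mn$ of them. We make no use of these preprints.

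We show that no structure is needed. If $n\le Cm$, then BQP01 can be solved in time $O(2^{(1-\varepsilon)m})$ plus a polynomial, with $\varepsilon=\Omega(C^{-11})$. The result (Theorem~\ref{main}) holds for a wider problem, defined in Section~2, which also contains the problems of~\cite{ips} and~\cite{ilps}. The proof has two parts. First, a single-exponential table lets us optimize over any weighted set of 0-1 vectors, for any new linear cost, in an arbitrarily small exponential time (Theorem~\ref{lin}). Second, an optimal solution can be located in one of two ways. Either it lies in a large group of solutions on which nearly all of $y$ is constant, and then the tables are small enough to build, or a random search reaches it much sooner than uniform guessing would.

\section{A threshold formulation}

Let $\ell_1,\ldots,\ell_n$ be affine forms in $x$ and let $\Phi(x,y)$ be a polynomial of degree at most two, all with rational coefficients. Put $y_j(x)=1$ if $\ell_j(x)>0$, and $y_j(x)=0$ otherwise. The \emph{threshold quadratic program} is
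\begin{flalign*}
\text{TQP:\hspace{1cm}} &\text{Maximize } F(x)=\Phi(x,y(x))&\\
&\text{Subject to } x\in\{0,1\}^m.&
\end{flalign*}

\begin{lemma}\label{forms}
Each of the following can be written as a TQP with $m$ variables and $n$ forms:
\begin{enumerate}
\item BQP01 with an $m\times n$ cost matrix;
\item QP01 on $m$ variables with $n$ linear inequality constraints;
\item satisfiability of a depth-two circuit of linear threshold gates with $m$ inputs and $n$ bottom gates, where inputs may also feed the top gate;
\item maximization of $\sum_{j=1}^n\gamma_j\max\{0,\ell_j(x)\}$ over $\{0,1\}^m$, for $\gamma_j$ of any signs.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first problem, take $\ell_j(x)=\sum_iq_{ij}x_i+d_j$ and let $\Phi$ be the objective. Then $y(x)$ is a best response to $x$. For the second, write the constraints as $\ell_j(x)\le0$ and subtract a large multiple of $\sum_jy_j$ from the objective. For the third, scale the weights to integers, write the bottom gates as $\ell_j(x)>0$, and let $\Phi$ be the linear form of the top gate. For the fourth, take $\Phi=\sum_j\gamma_jy_j\ell_j(x)$.
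\end{proof}

We next normalize the data. Frank and Tardos~\cite{ft} proved that, given $w\in\mathbb Q^\nu$, one can find in polynomial time an integer vector $\bar w$ with entries of $\nu^{O(1)}$ bits such that $wz$ and $\bar wz$ have the same sign for every $z\in\{-1,0,1\}^\nu$. Apply this to the coefficient vector of each $\ell_j$ and to that of $\Phi$. Neither $y(x)$ nor the order of the values $F(x)$ changes. Then replace $\ell_j$ by $2\ell_j-1$. We may therefore assume that \emph{all data are integers of $(m+n)^{O(1)}$ bits and no $\ell_j$ vanishes on $\{0,1\}^m$.}

Logarithms are to base two, and we work on a random access machine. The notation $O^*$ hides a factor polynomial in the dimension and the bit length. This polynomial may depend on parameters that are declared fixed. A constant hidden by $O(\cdot)$ in an exponent is always absolute.

\section{Cases solvable faster than enumeration}

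Fixing the same variables of a quadratic function in different ways produces subproblems that differ only in their linear and constant terms. We first solve such families, then add thresholds, and then turn to TQP itself.

\subsection{Varying linear costs}

Fix a power of two $r\ge2$ and let $\nu\ge r$. For a nonempty set $V\subseteq\{0,1\}^\nu$ and an arbitrary function $g:V\to\mathbb Z$, consider
\begin{flalign*}
\text{P}(h):\hspace{1cm} &\text{Maximize } f(v)=g(v)+hv&\\
&\text{Subject to } v\in V.&
\end{flalign*}
The vectors $h\in\mathbb Z^\nu$, called \emph{queries}, arrive one at a time. A bound on their bit length is known in advance.

We need three preliminary results. Write $A^{(i)}$ for the set of sums of $i$ elements of $A$, with repetition allowed, and put
\[
\alpha=\tfrac12(r^2+1)^{-\nu/r},\qquad \Lambda=1+\alpha^{-1}\nu\ln(r+1)=O^*(r^{O(\nu/r)}).
\]
The first lemma uses the fact that a typical sum has many representations, as does the representation technique for subset sum~\cite{hj}.

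\begin{lemma}\label{cover}
Let $A\subseteq\{0,\ldots,r\}^\nu$ be nonempty. Suppose a deterministic test on pairs $(q,a)$, $a\in A$, accepts at least whenever $q-a\in A^{(r-1)}$. With $O(\Lambda|A|)$ tests in expectation, we can find at most $\Lambda$ vectors $q\in A^{(r)}$ such that every $a\in A$ is accepted with one of them.
\end{lemma}
\begin{proof}
Let $R$ be the set of elements not yet accepted, and let $R_q=\{a\in R:q-a\in R^{(r-1)}\}$. If an $r$-tuple from $R$ has sum $q$, all its entries lie in $R_q$. There are at most $(r^2+1)^\nu$ possible sums. Hence at most
\[
(r^2+1)^\nu(\alpha|R|)^r=2^{-r}|R|^r
\]
tuples have a sum $q$ with $|R_q|<\alpha|R|$. Draw a uniform tuple and keep its sum if it is accepted with at least $\alpha|R|$ elements of $R$. A draw is kept with probability at least $1/2$. Each kept draw multiplies $|R|$ by at most $1-\alpha$, and $|A|\le(r+1)^\nu$. So at most $\Lambda$ draws are kept before $R$ is empty.
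\end{proof}

The \emph{oscillation} $\osc_S$ of a function on a finite set $S$ is its maximum minus its minimum on $S$. For a vector $h$, $\osc_S(h)$ refers to the function $v\mapsto hv$. The next lemma is a form of Barvinok's approximation of norms through tensor powers~\cite{bar}. We make it constructive with the barycentric spanners of Awerbuch and Kleinberg~\cite{awk}.

\begin{lemma}\label{norm}
Given a nonempty $S\subseteq\{0,1\}^\nu$, we can find in time $O^*(r^{O(\nu)})$ a set $E\subseteq S-S$ of size $r^{O(\nu/r)}$ such that the seminorm $\|h\|=\max_{z\in E}|hz|$ satisfies
\[
\|h\|\le\osc_S(h)\le12r\|h\|\quad\text{for all } h.
\]
\end{lemma}
\begin{proof}
If $|S|=1$, take $E=\{0\}$. Otherwise let $\lambda=\lceil\nu/r\rceil$, and let $\psi(z)$ be the vector of all monomials of degree $\lambda$ in $z$. Its length is $H=\binom{\nu+\lambda-1}{\lambda}\le(6r)^\lambda$. Choose $E\subseteq S-S$ whose images under $\psi$ form a basis of the span of $\psi(S-S)$. While some $\psi(z)$, $z\in S-S$, has a coefficient of absolute value above $2$ in this basis, exchange $z$ for the corresponding element. Each exchange multiplies the Gram determinant of the basis by more than $4$. This determinant is a positive integer and is at most $H^H$, so there are at most $H\log H$ exchanges.

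Since $(hz)^\lambda$ is a linear function of $\psi(z)$, in the end $|hz|^\lambda\le2H\|h\|^\lambda$ for all $z\in S-S$. The upper bound follows from $(2H)^{1/\lambda}\le12r$. The lower bound holds because $E\subseteq S-S$.
\end{proof}

The third lemma rounds a vector to one of $r^{O(\nu)}$ representatives without searching through them. It proceeds by quotients and subspaces, in the spirit of Babai's nearest plane method~\cite{bab}.

\begin{lemma}\label{round}
Let $S\subseteq\{0,1\}^\nu$ be nonempty and let $\rho>0$ be rational. After $O^*(r^{O(\nu)})$ preprocessing, we can process any sequence of rational vectors $h$ of bounded bit length, in time $O^*(r^{O(\nu/r)})$ each, as follows. Either $h$ is rejected, which happens only if $\osc_S(h)>\rho$, or a vector $\hat h$ is returned with $\osc_S(h-\hat h)\le\rho/(32r^2)$. Over the whole sequence, only $r^{O(\nu)}$ different vectors are returned.
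\end{lemma}
\begin{proof}
Take $\|\cdot\|$ from Lemma~\ref{norm}, and reject $h$ if $\|h\|>\rho$. Halve the interval $\{1,\ldots,\nu\}$ repeatedly to obtain a binary tree of intervals of depth $\log r$. Its $r$ leaves have size at most $\lceil\nu/r\rceil$. For an interval $I$ and $z\in\mathbb R^I$, let $\|z\|_I$ be the minimum of $\|h'\|$ over the vectors $h'$ that vanish before $I$ and agree with $z$ on $I$. This is a seminorm. If $I$ has left half $I_1$ and right half $I_2$, then
\[
\|z_1\|_{I_1}=\min_{z_2}\|(z_1,z_2)\|_I,\qquad \|z_2\|_{I_2}=\|(0,z_2)\|_I .
\]
Let $\ext(z_1)$ be a pair $(z_1,z_2)$ attaining this minimum, chosen by a fixed deterministic linear programming algorithm. The seminorms and $\ext$ are computed by linear programs with $O(|E|+\nu)$ constraints, hence in time $O^*(r^{O(\nu/r)})$.

Put $\rho_i=3^i\rho$ and $\delta_i=2^{-i}\rho/(384r^3)$. For an interval $I$ at depth $i$, we describe a procedure that takes $z$ with $\|z\|_I\le\rho_i$ and returns $\hat z$ with $\|z-\hat z\|_I\le\delta_i$. At the root this gives the required accuracy, by Lemma~\ref{norm}.

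A leaf keeps a list, initially empty. If some vector in the list is within $\delta_i$ of $z$, it returns that vector. Otherwise it adds $z$ to the list and returns $z$. The stored vectors lie in a ball of radius $\rho_i$ and are pairwise more than $\delta_i$ apart. Comparing volumes, after factoring out the kernel of the seminorm, bounds their number by
\[
(1+2\rho_i/\delta_i)^{\lceil\nu/r\rceil}\le(1+768r^6)^{\lceil\nu/r\rceil}=r^{O(\nu/r)}.
\]

At an internal node, write $z=(z_1,z_2)$ and round $z_1$ to $\hat z_1$ at $I_1$. Define $z'$ by
\[
(0,z')=z-\ext(\hat z_1)-\ext(z_1-\hat z_1).
\]
Then $\|z'\|_{I_2}\le\rho_i+(\rho_i+\delta_{i+1})+\delta_{i+1}\le\rho_{i+1}$. Round $z'$ to $\hat z'$ at $I_2$, and return $\hat z=\ext(\hat z_1)+(0,\hat z')$. The error is $\ext(z_1-\hat z_1)+(0,z'-\hat z')$, whose seminorm is at most $2\delta_{i+1}=\delta_i$.

The output of the root is determined by the vectors returned at the $r$ leaves. So it takes at most $(r^{O(\nu/r)})^r=r^{O(\nu)}$ values. A call scans $r$ lists and evaluates $\ext$ fewer than $2r$ times. The input of a leaf is obtained from $h$ and from vectors stored at earlier leaves by $O(r)$ additions and evaluations of $\ext$. Taking basic solutions, and using that $r$ is fixed, induction along the leaves shows that all bit lengths remain polynomial.
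\end{proof}

We now describe the algorithm for P$(h)$. It halves the optimality gap in each round, and it represents sets of near-optimal points by sums. The sets $S(q,s)$ below are discrete relatives of the Macbeath regions used for approximate polytope membership in fixed dimension~\cite{afm}.

Let $N=r^2$. For $1\le i\le N$, tabulate by dynamic programming
\[
g_i(p)=\max\{g(v_1)+\cdots+g(v_i): v_1,\ldots,v_i\in V,\ v_1+\cdots+v_i=p\},
\]
with $g_i(p)=-\infty$ for $p\notin V^{(i)}$. Define $f_i$ from $f$ in the same way. Then $f_i(p)=g_i(p)+hp$, so for every query a value of $f_i$ costs one table lookup.

Let $s_0$ be a power of two, of polynomial bit length, that bounds $\osc_V(f)$ for all admissible queries. For each \emph{scale} $s\in\{s_0,s_0/2,\ldots,1\}$ and each $q\in V^{(N)}$, compute the nonempty set
\begin{equation}\label{piece}
S(q,s)=\{v\in V: g(v)+g_{N-1}(q-v)\ge g_N(q)-2Ns\}.
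\end{equation}
Replacing $g$ by $f$ in (\ref{piece}) adds $hq$ to both sides and so gives the same set. By linear programming, look for a vector $h_{q,s}$ such that $g(v)+h_{q,s}v$ has oscillation at most $4Ns$ on $S(q,s)$. If one exists, prepare Lemma~\ref{round} for $S(q,s)$ with $\rho=8Ns$. Its accuracy is then $s/4$.

A \emph{cover} of a nonempty set $U\subseteq V$ is a set of at most $\Lambda$ vectors $p\in U^{(r)}$ such that every $v\in U$ has $p-v\in U^{(r-1)}$ for one of them. After tabulating $U^{(r-1)}$, Lemma~\ref{cover} finds a cover in expected time $O^*(r^{O(\nu)})$.

To answer a query we maintain a list of pointers to subsets of $V$, each stored with a cover. Initially the list contains only $V$. For $s=s_0,s_0/2,\ldots,1$ we perform the following round.

\medskip
\noindent\begin{tabular}{lp{13.5cm}}
\textbf{Step 1:}& Let $P$ be the union of the covers of the listed sets. Put $\theta=\max_{p\in P}f_r(p)-rs$ and $A=\{p\in P:f_r(p)\ge\theta\}$.\\
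\textbf{Step 2:}& Apply Lemma~\ref{cover} to $A$, accepting $(q,p)$ when $f_{N-r}(q-p)\ge(r-1)\theta$.\\
\textbf{Step 3:}& For each resulting $q$, round $h-h_{q,s}$ by Lemma~\ref{round} and add $h_{q,s}$ to the result, obtaining $\hat h$. Drop $q$ if $h_{q,s}$ does not exist or the rounding rejects.\\
\textbf{Step 4:}& For each remaining $q$, let $U(q,s,\hat h)$ be the set of points of $S(q,s)$ at which $g(v)+\hat hv$ is within $s/4$ of its maximum on $S(q,s)$. These sets form the new list.
\end{tabular}
\medskip

\noindent A set $U(q,s,\hat h)$ and its cover are computed the first time the triple $(q,s,\hat h)$ occurs, and are kept for later queries. After the last round, we evaluate $f$ at one point of each listed set and return the best of these points.

\begin{theorem}\label{lin}
The algorithm always returns an optimal solution of {\rm P}$(h)$. It answers any $M$ queries in total expected time $O^*(r^{O(\nu)}+Mr^{O(\nu/r)})$.
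\end{theorem}
\begin{proof}
Fix a query, an optimal solution $v^*$, and $f^*=f(v^*)$. We have $f_i\le if^*$ and $f_{i+i'}(p+p')\ge f_i(p)+f_{i'}(p')$. The latter shows that the test in Step~2 meets the requirement of Lemma~\ref{cover}.

We claim that at the start of the round with scale $s$, some listed set contains $v^*$ and contains only points with $f\ge f^*-s$. This is true for $s_0$. Suppose it holds for $s$. The cover of that set contains a vector $p$ with
\[
f_{r-1}(p-v^*)\ge(r-1)(f^*-s).
\]
Thus $f_r(p)\ge rf^*-rs\ge\theta$, so $p\in A$. Also $\theta\ge f_r(p)-rs\ge r(f^*-2s)$. Let $q$ be accepted with $p$ in Step~2. Then
\begin{equation}\label{good}
f_{N-1}(q-v^*)\ge(r-1)\theta+(r-1)(f^*-s)\ge(N-1)f^*-2Ns .
\end{equation}
Write $S=S(q,s)$. Since $f_N(q)\le Nf^*$, inequality (\ref{good}) gives $v^*\in S$. It also gives $f_N(q)\ge Nf^*-2Ns$. Hence every $v\in S$ satisfies
\[
f(v)+(N-1)f^*\ge f_N(q)-2Ns\ge Nf^*-4Ns,
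\]
and so $\osc_S(f)\le4Ns$. It follows that $h_{q,s}$ exists and that $\osc_S(h-h_{q,s})\le8Ns$. So $q$ is not dropped, and $\osc_S(h-\hat h)\le s/4$.

Put $\hat f(v)=g(v)+\hat hv$. For $v\in S$, the numbers $\hat f(v^*)-\hat f(v)$ and $f^*-f(v)$ differ by at most $s/4$. The second is nonnegative, so $v^*\in U(q,s,\hat h)$. For $v\in U(q,s,\hat h)$ the first is at most $s/4$, so $f(v)\ge f^*-s/2$. This proves the claim for $s/2$. As $f$ is integral, after the last round some listed set consists entirely of optimal solutions.

There are $O^*(r^{O(\nu)})$ pairs $(q,s)$. By Lemma~\ref{round}, each occurs with $r^{O(\nu)}$ vectors $\hat h$ over all queries. So the preprocessing, together with all stored sets and covers, costs $O^*(r^{O(\nu)})$. Apart from this, a round handles at most $\Lambda$ pointers and $\Lambda^2$ vectors $p$. It makes $O(\Lambda^3)$ tests in expectation and at most $\Lambda$ roundings. The number of rounds is polynomial.
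\end{proof}

Theorem~\ref{lin} already beats enumeration for QP01: leave a small constant fraction of the variables free, and make one query for each assignment to the others. For BQP01 this fails. All $n\ge m$ variables $y_j$ remain undetermined, and the table would be larger than $2^m$.

\subsection{Varying thresholds}

Let $Y\subseteq\{0,1\}^k$ be nonempty, let $a_1,\ldots,a_{n'}\in\mathbb Z^k$, put $\nu=k+n'$, and let $g:\{0,1\}^\nu\to\mathbb Z$. A query now consists of $b\in\mathbb Z^{n'}$ and $h\in\mathbb Z^\nu$, and asks us to solve
\begin{flalign*}
\text{P}(b,h):\hspace{1cm} &\text{Maximize } g(v,y)+h\cdot(v,y)&\\
&\text{Subject to } v\in Y,\ y\in\{0,1\}^{n'},\ \ y_j=1\iff a_jv+b_j>0\ \text{ for all } j.&
\end{flalign*}
We remove the thresholds with a range tree of large degree. Trees of this kind are used in a similar range of dimensions in~\cite{chan,ilps}.

\begin{theorem}\label{thr}
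Fix $G\ge2$. If $\nu\le Gk$ and $k$ is sufficiently large, any $M$ queries $(b,h)$ can be answered exactly in total expected time $O^*(G^{O(\nu)}+M2^{k/100})$.
\end{theorem}
\begin{proof}
Let $r$ be a power of two between $G^K$ and $2G^K$, where $K$ is a large absolute constant. We build a tree. A node is a pair $(S,j)$, where $S\subseteq Y$ and each point of $S$ carries labels $y_1,\ldots,y_{j-1}$. The root is $(Y,1)$. A node is a leaf if $|S|\le1$ or $j=n'+1$. At any other node, sort $S$ by $a_jv$ and cut it into at most $r$ consecutive slabs of size at most $\lceil|S|/r\rceil$. Each slab $S'$ gives two children. The first is $(S\setminus S',j+1)$, in which the points before $S'$ get $y_j=0$ and the points after it get $y_j=1$. The second is $(S',j)$.

A path from the root takes at most $n'$ first children and at most $\lambda=\lceil k/\log r\rceil$ second children. So the tree has $r^{O(\nu)}$ nodes. At a leaf with $|S|>1$ the labelled points form a subset of $\{0,1\}^\nu$, and we prepare Theorem~\ref{lin} for it. The parts of all these running times that do not depend on $M$ add up to $O^*(r^{O(\nu)})=O^*(G^{O(\nu)})$.

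Given $b$, the points of $S$ with $a_jv+b_j\le0$ form a prefix of the sorted order. Binary search therefore finds a slab for which the labels in the first child are correct. Starting at the root, we visit the two children of one such slab at each visited node. The visited leaves partition $Y$, and all their labels are correct. We evaluate singletons directly and pass $h$ to the other nonempty visited leaves. The best answer is optimal.

A visited leaf is determined by its sequence of first and second children. Hence the number of visited leaves is at most
\[
\binom{n'+\lambda}{\lambda}\le(3Gk/\lambda)^\lambda\le(3G\log r)^{2k/\log r}.
\]
Each costs $O^*(r^{O(Gk/r)})$. If $K$ is large enough, the number of leaves is at most $2^{k/200}$ and each costs $O^*(2^{k/200})$.
\end{proof}

\subsection{Stable solutions}

Consider now a normalized TQP with $n\le Cm$, where $C\ge2$ is a fixed integer. Let $K_0$ be a sufficiently large absolute constant. Let $D\ge2$ be the least power of two with
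\begin{equation}\label{D}
D\ge K_0\,C\log D .
\end{equation}
Thus $D=O(C\log C)$. Put
\[
B=D^{10},\qquad \zeta=D^{-6},\qquad k=m/B .
\]
By adding fewer than $B$ unused variables and some constant forms $\ell_j=1$, we may assume that $k$ is an integer and $n=Cm$. We may also assume that $m$ is large in terms of $C$, since otherwise enumeration suffices.

Split $x$ into $B$ blocks $x_1,\ldots,x_B\in\{0,1\}^k$, and let $a_{j\beta}$ be the coefficient vector of block $\beta$ in $\ell_j$. A \emph{box} is a set $X=X_1\times\cdots\times X_B$ with $X_\beta\subseteq\{0,1\}^k$. It is \emph{large} if $|X_\beta|\ge2^{0.99k}$ for every $\beta$.

The following notions are relative to a given box $X$. Let $I_{j\beta}$ be a shortest closed interval that contains $a_{j\beta}v$ for at least $(1-\zeta)|X_\beta|$ of the points $v\in X_\beta$, and let $w_{j\beta}$ be its length. Let $W_j$ be the $D^9$-th largest of $w_{j1},\ldots,w_{jB}$. An index $j$ is \emph{close} at $x\in X$ if $|\ell_j(x)|\le2W_j$. The point $x$ is \emph{stable in $X$} if at most $n/D$ indices are close at $x$.

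The interval $I_{j\beta}$ controls $a_{j\beta}v$ only for most $v$, and the exceptional points change with $j$. We need groups of points that are controlled all together.

\begin{lemma}\label{groups}
Let $X$ be a large box and $\beta$ a block. In time $O^*(16^k)$ we can partition $X_\beta$ into at most $2|X_\beta|2^{-k/20}$ groups such that every group $Y$ satisfies $\osc_Y(a_{j\beta})\le2w_{j\beta}$ for all but at most $n/D$ indices $j$.
\end{lemma}
\begin{proof}
For $u\in X_\beta$, let $\out(u)=\{j:a_{j\beta}u\notin I_{j\beta}\}$. If $u,u'\in X_\beta$ are independent and uniform, a given $j$ lies in $\out(u)\cup\out(u')$ with probability at most $2\zeta$, and in $\out(u)\cap\out(u')$ with probability at most $\zeta^2$. By Markov's inequality, at least half of the pairs $(u,u')$ satisfy
\begin{equation}\label{typ}
|\out(u)\cup\out(u')|\le8\zeta n\quad\text{and}\quad|\out(u)\cap\out(u')|\le4\zeta^2n .
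\end{equation}

Let $R$ be the set of points not yet in a group, and suppose $|R|\ge2^{0.9k}$. There are at least $2^{2.88k-1}$ triples $(v,u,u')$ with $v\in R$ and $(u,u')$ as in (\ref{typ}). Give each the label
\[
\big(v+u,\ v+u',\ \out(u)\cap\out(u')\big).
\]
In each coordinate, the pair $(v+u,v+u')$ lies in $\{0,1\}^2\cup\{1,2\}^2$, a set of seven elements. Since $4\zeta^2n=4Ck/D^2$, the third entry takes at most
\[
\big(e/(4\zeta^2)\big)^{4\zeta^2n}\le D^{48Ck/D^2}\le2^{k/100}
\]
values, by (\ref{D}). So there are at most $7^k2^{k/100}\le2^{2.82k}$ labels. Some label $(q,q',Z)$ is therefore shared by at least $2^{0.06k-1}\ge2^{k/20}$ triples. Their first entries are distinct, because $v$ and the label determine $u$ and $u'$. These first entries form the next group $Y$.

Fix one triple $(v_0,u_0,u_0')$ with this label, and let $j\notin\out(u_0)\cup\out(u_0')$. This excludes at most $8\zeta n\le n/D$ indices. As $j\notin Z$, every triple $(v,u,u')$ with this label has $a_{j\beta}u\in I_{j\beta}$ or $a_{j\beta}u'\in I_{j\beta}$. Consequently
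\[
a_{j\beta}v\in(a_{j\beta}q-I_{j\beta})\cup(a_{j\beta}q'-I_{j\beta})\quad\text{for all } v\in Y.
\]
Both intervals have length $w_{j\beta}$ and contain $a_{j\beta}v_0$. Hence $\osc_Y(a_{j\beta})\le2w_{j\beta}$.

Repeat until $|R|<2^{0.9k}\le|X_\beta|2^{-k/20}$, and make each remaining point a group of its own. There are at most $2^k$ repetitions, each over at most $8^k$ triples.
\end{proof}

\begin{lemma}\label{stable}
Given a large box $X$, we can find in expected time $O^*(|X|2^{-k/25})$ a point whose value under $F$ is at least that of every point stable in $X$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{groups} to every block. Run through all blocks $\beta$, all groups $Y$ of $X_\beta$, and all $u\in\prod_{\gamma\ne\beta}X_\gamma$. There are at most $2B|X|2^{-k/20}$ such choices. For each, let $J$ be the set of indices $j$ for which $y_j$ is not constant on $\{u\}\times Y$. It is found in polynomial time from the precomputed minimum and maximum of each $a_{j\beta}v$ on $Y$. If $|J|>3n/D$, skip this choice.

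Otherwise, substitute $u$ and the constant values $y_j$, $j\notin J$, into $\Phi$. What remains is a quadratic polynomial in $v=x_\beta$ and $(y_j)_{j\in J}$. Its terms of degree two depend only on $\beta$ and $J$. Maximizing $F$ on $\{u\}\times Y$ is therefore one query to an instance of Theorem~\ref{thr} determined by $(\beta,Y,J)$. We keep one copy of that algorithm for each such triple and return the best point found, or an arbitrary point if there was no query.

The dimension of each instance is at most $k+3n/D\le4Cm/D\le Bk$, so we may take $G=B$. There are at most $B2^kD^{3n/D}$ triples $(\beta,Y,J)$. By (\ref{D}), the grouping and the parts of the running times that do not depend on the number of queries add up to
\[
O^*\big(2^{O(Cm\log D/D)}\big)\le O^*(2^{m/2}).
\]
This is within the stated bound, since $|X|\ge2^{0.99m}$. The queries cost $O^*(|X|2^{-k/20}2^{k/100})=O^*(|X|2^{-k/25})$.

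It remains to show that every stable point $x$ lies in a set $\{u\}\times Y$ that is not skipped. For each $j$, fewer than $D^9=B/D$ blocks have $w_{j\beta}>W_j$. So for some block $\beta$, at most $n/D$ indices have $w_{j\beta}>W_j$. Let $Y$ be the group containing $x_\beta$, and let $u$ consist of the other blocks of $x$. Discard the indices just mentioned, the indices close at $x$, and the exceptions for $Y$ in Lemma~\ref{groups}. These are at most $3n/D$ in all. Every other $j$ satisfies
\[
\osc_Y(a_{j\beta})\le2w_{j\beta}\le2W_j<|\ell_j(x)|,
\]
so $\ell_j$ has constant sign on $\{u\}\times Y$. Thus $|J|\le3n/D$.
\end{proof}

\subsection{Arbitrary cost matrix}

An optimal solution need not be stable. However, a given index is close at only a small fraction of the points of any box. So if the optimum is unstable, guessing one of its close indices narrows the search by more than the guess costs. The underlying fact, that one block out of many rarely decides a threshold, also drives Peres's theorem on noise stability~\cite{per}.

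We use the Kolmogorov--Rogozin inequality~\cite{rog}. For a real random variable $Z$, let $\mathcal L(Z,\lambda)=\sup_z\Pr(z\le Z\le z+\lambda)$. There is an absolute constant $K_1$ such that, for independent $Z_1,\ldots,Z_B$ and $\lambda>0$,
\begin{equation}\label{kr}
\mathcal L\Big(\sum_\beta Z_\beta,\lambda\Big)\le K_1\Big(\sum_\beta\big(1-\mathcal L(Z_\beta,\lambda)\big)\Big)^{-1/2}.
\end{equation}

Put $T=D^{12}$, and let $X$ be a box in which $T$ divides every $|X_\beta|$. Given an index $j$, sort each $X_\beta$ by $a_{j\beta}v$, breaking ties arbitrarily, and cut it into $T$ consecutive parts of equal size. This splits $X$ into $T^B$ boxes of equal size, the \emph{$j$-cells}. Let $\ell^-$ and $\ell^+$ denote the minimum and maximum of $\ell_j$ on a cell. The cell is \emph{marked} if $[\ell^-,\ell^+]$ meets $[-2W_j,2W_j]$, where $W_j$ is computed in $X$. In particular, if $j$ is close at $x$, the $j$-cell of $x$ is marked. Since $T^B$ is a constant, the marked cells can be found in time $O^*(2^k)$.

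\begin{lemma}\label{marked}
For every $j$, at most $T^B/(2D)$ of the $j$-cells are marked.
\end{lemma}
\begin{proof}
Write $W=W_j$. A marked cell satisfies at least one of
\[
\text{(i) } -2W\le\ell^-\le\ell^+\le2W,\qquad\text{(ii) } \ell^-<-2W\le\ell^+,\qquad\text{(iii) } \ell^-\le2W<\ell^+ .
\]
The fraction of cells of type (i) is at most $\Pr(|\ell_j(x)|\le2W)$ for uniform $x\in X$. If $W=0$, this is zero, because $\ell_j$ never vanishes. If $W>0$, the variables $Z_\beta=a_{j\beta}x_\beta$ are independent, and at least $D^9$ blocks have $w_{j\beta}\ge W$. For these blocks $\mathcal L(Z_\beta,W/2)<1-\zeta$. Cover $[-2W,2W]$ by eight intervals of length $W/2$. By (\ref{kr}), the probability is at most $8K_1(\zeta D^9)^{-1/2}=8K_1D^{-3/2}$.

Index the cells by $\{1,\ldots,T\}^B$. If one index vector exceeds another in every coordinate, then $\ell^-$ of the first cell is at least $\ell^+$ of the second. Hence a line in direction $(1,\ldots,1)$ contains at most one cell of type (ii) and at most one of type (iii). At most $BT^{B-1}$ such lines meet the index set. So the fraction of marked cells is at most $8K_1D^{-3/2}+2D^{-2}$, which is at most $1/(2D)$ when $K_0$ is large.
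\end{proof}

Let $t=\lfloor k/(100\log T)\rfloor$. Define random boxes $X^0\supseteq X^1\supseteq\cdots\supseteq X^t$ as follows. Start from $X^0=\{0,1\}^m$. Given $X^i$, choose $j$ uniformly, and let $X^{i+1}$ be a uniformly chosen marked $j$-cell of $X^i$, or any $j$-cell if none is marked. Each factor of $X^i$ has size $2^kT^{-i}\ge2^{0.99k}$. This is a power of two and is divisible by $T$. So the process is well defined, every $X^i$ is large, and $|X^i|=2^mT^{-Bi}$. Put $\pi_i=(2T^{-B})^i$. The algorithm for TQP is the following.

\medskip
\noindent\begin{tabular}{lp{13.5cm}}
\textbf{Step 1:}& For each $i=0,\ldots,t$, draw $\lceil m(t+1)/\pi_i\rceil$ independent copies of $X^i$.\\
\textbf{Step 2:}& Apply Lemma~\ref{stable} to each copy with $i<t$.\\
\textbf{Step 3:}& Evaluate $F$ at every point of each copy of $X^t$.\\
\textbf{Step 4:}& Return the best point found.
\end{tabular}
\medskip

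\begin{theorem}\label{main}
There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $C\ge2$ and let $\varepsilon=\varepsilon_0C^{-11}$. Every TQP with rational data and $n\le Cm$ can be solved exactly, with probability at least $1-e^{-m}$, in expected time $O(2^{(1-\varepsilon)m})$ plus a polynomial in the input size.
\end{theorem}
\begin{proof}
We may round $C$ up to an integer. The normalization of Section~2 accounts for the polynomial term. After it, all bit lengths are polynomial in $m$.

Fix an optimal solution $x^*$. Let $p_i$ be the probability that $x^*\in X^i$, and let $\sigma_i$ be the probability that $x^*$ lies in $X^i$ and is stable there. Suppose that $x^*$ lies in $X^i$ and is not stable there. Then the chosen index is close at $x^*$ with probability at least $1/D$. In that case, by Lemma~\ref{marked}, the cell of $x^*$ is chosen with probability at least $2DT^{-B}$. Hence $p_{i+1}\ge2T^{-B}(p_i-\sigma_i)$, that is,
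\[
\frac{p_{i+1}}{\pi_{i+1}}\ge\frac{p_i}{\pi_i}-\frac{\sigma_i}{\pi_i}.
\]
Since $p_0=\pi_0=1$, summing gives
\[
\frac{p_t}{\pi_t}+\sum_{i<t}\frac{\sigma_i}{\pi_i}\ge1 .
\]
One of these $t+1$ terms is at least $1/(t+1)$. If it is $\sigma_i/\pi_i$, then with probability at least $1-e^{-m}$ the point $x^*$ is stable in some copy of $X^i$, and Step~2 finds an optimal solution. If it is $p_t/\pi_t$, then with probability at least $1-e^{-m}$ some copy of $X^t$ contains $x^*$, and Step~3 finds one.

Drawing a box costs $O^*(2^k)$, which is dominated by the time allowed for processing it. We have $|X^i|/\pi_i=2^{m-i}$. So Step~2 costs $O^*(2^{m-k/25})$ and Step~3 costs $O^*(2^{m-t})$. Finally, $t\le k/25$ and
\[
t=\Omega\Big(\frac{m}{D^{10}\log D}\Big)=\Omega(C^{-11}m).
\]
Decreasing $\varepsilon_0$ absorbs the factors polynomial in $m$.
\end{proof}

\begin{corollary}
The guarantee of Theorem~\ref{main} holds for BQP01 with $n\le Cm$ and arbitrary rational $Q$, $c$ and $d$, and for the other problems of Lemma~\ref{forms} with $n\le Cm$. It also holds, with at most twice the error probability, for the cut norm and the $\infty\to1$ norm of such a matrix $Q$.
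\end{corollary}
\begin{proof}
The first statement follows from Lemma~\ref{forms}. The cut norm is the maximum of $|x^TQy|$ over 0-1 vectors, so it is the larger of the BQP01 optima for $Q$ and $-Q$ with $c=d=0$. The $\infty\to1$ norm is the maximum of $x^TQy$ over $\pm1$ vectors, which an affine substitution turns into a BQP01 of the same dimensions, up to an additive constant.
\end{proof}

\section{Conclusion}

When its two sides have comparable sizes, BQP01 can be solved exponentially faster than by enumerating the smaller side, whatever the cost matrix. The same holds for every quadratic function of binary variables and linearly many threshold functions of them. The algorithm uses neither fast matrix multiplication nor any unproved hypothesis. It is randomized, it needs exponential space, and its saving is far too small to matter in computation. It remains open whether the saving can be made independent of $n/m$. It is also open whether the other enumeration in~\cite{psk}, over the rows and columns that contain all negative entries of $Q$, can be beaten in a similar way.

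\end{document}
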